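# The price of a data driven threshold in local robust estimation of Pareto-type tails with monotone bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bias-corrected estimation of a conditional tail index when an unknown fraction of the responses is arbitrary and the order of the remaining bias is also unknown. Suppose that this bias decreases to zero as the threshold grows, and that the second order parameter $\rho$ used in the correction, if any, is given. Under a Lipschitz condition in the covariate, we construct an estimator whose risk is within a factor of order $\ln n/\ln\ln n$ of the bound for the best threshold. We show that no estimator improves this factor in the minimax sense, for polynomially small contamination fractions that dominate the sampling error. In the same regime, the factor becomes a power of $n$ if the bias has the opposite sign. If $\rho$ is given only up to an error $n^{-\lambda}$, the logarithmic factor persists exactly when $\lambda$ is at least an explicit value. Below that value we determine the power of $n$ that is lost.

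**AMS Subject Classifications:** 62G05, 62G32, 62G35, 62C20.

**Keywords:** Pareto-type distribution, tail index, bias-correction, contamination, adaptive estimation, minimax lower bound.

## 1 Introduction

Every estimator of a tail index rests on a decision about where the tail begins. A low threshold causes bias, and a high one leaves few observations. Outliers make this decision harder, since they can form an ever larger share of the exceedances as the threshold grows. In this paper we ask how well the threshold can be chosen from contaminated data, when a response $Y$ is recorded together with a random covariate $X$.

Let $F(y;x)$ be a conditional distribution function of Pareto-type, so that $1-F(\cdot;x)$ is regularly varying with index $-1/\gamma(x)$. Following Huber (1964), we observe responses from
$$
F_\varepsilon(y;x)=(1-\varepsilon)F(y;x)+\varepsilon Q(y;x), \tag{1}
$$
where $\varepsilon$ is unknown and $Q$ is arbitrary. The aim is to estimate $\gamma(x)$.

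Dierckx *et al.* (2014) proposed a robust and bias-corrected estimator of $\gamma(x)$, based on local density power divergence fits of the extended Pareto distribution. Their theory concerns clean data and non-random thresholds. Their Theorem 4 shows that the second order parameter $\rho(x)$ may then be replaced by any consistent external estimator. Model (1) enters in their simulations, where a data driven choice of the tuning parameters is compared with an oracle. This leaves two questions. Can a data driven method match the oracle under contamination? And is it then still enough to know $\rho(x)$ approximately?

For clean data without covariates, the optimal rate is due to Hall and Welsh (1984), and adaptation costs a power of $\ln\ln n$ (Carpentier and Kim, 2015; Boucheron and Thomas, 2015). Bhattacharya *et al.* (2019) select from the data the number of order statistics to trim. The closest result on our first question is negative. Liu and Gao (2019) proved, for estimating a density at a point under (1), that one can adapt to the smoothness or to $\varepsilon$, but not to both.

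We show that for tails the answer depends on the direction of the bias. Suppose that the bias left after correction is monotone and of order at most $t^{\kappa}$ at exceedance probability $t$. Let $\varepsilon=n^{-\mu}$ be large enough to dominate the sampling error. When $(\kappa,\mu)$ is known, the minimax risk is of order $\varepsilon^{\kappa/(1+\kappa)}$. When $(\kappa,\mu)$ is only known to lie in a rectangle, the best estimator loses the following factor.

| Remaining bias | Information on $\rho$ | Factor lost |
|---|---|---|
| decreases to $0$ | exact, or no correction made | $\ln n/\ln\ln n$ |
| decreases to $0$ | error at most $n^{-\lambda}$, $\lambda\ge\lambda^*$ | $\ln n/\ln\ln n$ |
| decreases to $0$ | error at most $n^{-\lambda}$, $0<\lambda<\lambda^*$ | $n^{\pi(\lambda)+o(1)}$ |
| increases to $0$ | exact, or error at most $n^{-\lambda}$ | $n^{\pi_0}$ |

The constants $\lambda^*$, $\pi(\lambda)$ and $\pi_0$ are positive and explicit. The last row is the analogue of the obstruction of Liu and Gao (2019), and the first three rows are our main results. Without bias-correction, the first row covers concave Pareto quantile plots, such as those of the Burr, Fréchet and generalized Pareto distributions. The third row shows that the freedom to estimate $\rho$ at any rate does not extend to uniform adaptation under contamination.

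Several of our tools have earlier sources. Contamination of the form (1) can raise a high quantile a great deal but can hardly lower it. Luo and Gao (2024) used this asymmetry for confidence intervals in location models. Selecting the simplest model that fits a confidence band goes back to Donoho (1988) and Davies (1995). Lower bounds from overlapping contamination neighborhoods are standard, see Chen *et al.* (2018).

Section 2 introduces the estimator and gives its oracle inequality. Section 3 contains the lower bounds and the results in the table. All proofs are collected in the appendix.

## 2 Estimation procedure and oracle inequality

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times(0,\infty)$, where $Y$ given $X$ follows (1) with $0\le\varepsilon\le1/10$. We fix a point $x$ and a density $b$ of $X$ that is continuous and positive at $x$. The clean distribution is described by its log-quantile function
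$$
q(s;z):=\ln F^{\leftarrow}(1-e^{-s};z),\qquad q(s):=q(s;x).
$$
The graph of $q$ is the population Pareto quantile plot. Its slope $q'(s)$ is what an uncorrected estimator measures at exceedance probability $e^{-s}$.

Fix an integer $m\ge0$ and $\beta>0$, where $\beta$ stands for $-\rho(x)$. With $\partial=d/ds$, define the corrected slope
$$
g_\beta(s):=P_\beta(\partial)q'(s),\qquad P_\beta(t):=\prod_{i=1}^m\Big(1+\frac{t}{i\beta}\Big).
$$
The operator preserves constants and removes the terms $e^{-\beta s},\dots,e^{-m\beta s}$. For $m=0$ no correction is made and $\beta$ plays no role. For $m=1$ it removes the second order term, as the extended Pareto fit does. Let $B\ge2$ be a given constant.

**Assumption $(\mathcal S)$.** *The function $q$ is in $C^{m+1}[1,\infty)$, with $0\le q'\le B$ and $g_\beta(s)\to\gamma(x)\in(0,B]$ as $s\to\infty$. Moreover $|q(s;z)-q(s)|\le Bs\|z-x\|$ for $s\ge1$ and $\|z-x\|\le1$.*

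Since the roots of $P_\beta$ are negative, $(\mathcal S)$ implies $q'(s)\to\gamma(x)$. Hence $F(\cdot;x)$ is of Pareto-type with index $\gamma(x)$.

**Condition $(\mathcal D)$.** *The function $g_\beta$ is nonincreasing on $[1,\infty)$.*

For $m=0$, this condition holds whenever $\ln Y$ has a log-concave density under $F(\cdot;x)$. For general $m$, consider the Burr distribution $1-F(y;x)=(1+y^{\beta/\gamma(x)})^{-1/\beta}$ simulated by Dierckx *et al.* (2014). Here $q'(s)=\gamma(x)\sum_{i\ge0}e^{-i\beta s}$, and $P_\beta(-i\beta)=(-1)^m\binom{i-1}{m}$ for $i\ge1$. Therefore
$$
g_\beta(s)=\gamma(x)\Big\{1+\frac{(-1)^m}{(e^{\beta s}-1)^{m+1}}\Big\}. \tag{2}
$$
Thus $(\mathcal D)$ holds for every even $m$, while $g_\beta$ increases for odd $m$.

Throughout, $L:=\ln n$. The letters $c,C$ denote positive constants that may depend on the fixed quantities, but not on $n$, $F$, $Q$ or $\varepsilon$. For integers $j\ge2$ put
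$$
h_j:=(e^j/n)^{1/(p+2)},\qquad \nu_j:=L^2h_j,
$$
and let $j_n$ be the largest $j$ with $\nu_j\le1$. Note that $j_n<L$.

For $2\le j\le j_n$, let $N_j$ be the number of observations with $\|X_i-x\|\le h_j$. Let $\hat q_j$ be the logarithm of the $\lceil N_je^{-j}\rceil$-th largest response among them, rounded down to a multiple of $1/n$. Set $\hat q_j=0$ if $N_j=0$. Because of the rounding, $\hat q$ takes countably many values, so every function of it is measurable.

Let $\mathcal V(\varepsilon)$ be the set of vectors $v=(v_2,\dots,v_{j_n})$ such that
$$
\begin{aligned}
v_j&\le \hat q_j+2B\varepsilon+\nu_j &&\text{for all } j,\\
v_j&\ge \hat q_j-4B\varepsilon e^j-\nu_j &&\text{for all } j \text{ with } \varepsilon e^j\le1/4 .
\end{aligned} \tag{3}
$$
This set grows with $\varepsilon$. The factor $e^j$ appears on one side only.

**Lemma 1** *Assume $(\mathcal S)$. For $n$ large enough, uniformly in $F$, $Q$ and $\varepsilon$, the vector $(q(j))_{2\le j\le j_n}$ belongs to $\mathcal V(\varepsilon)$ with probability at least $1-1/n$.*

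Let $S$ be the shift, $(Sv)_j=v_{j+1}$, and define
$$
\Lambda_\beta:=\prod_{i=1}^m\frac{S-e^{-i\beta}}{1-e^{-i\beta}},\qquad G_j(v):=\big(\Lambda_\beta(S-1)v\big)_j,\qquad 2\le j\le j_n':=j_n-m-1 .
$$
For $f\in C^1$ and $\alpha>0$ we have
$$
\frac{f(s+1)-e^{-\alpha}f(s)}{1-e^{-\alpha}}=\int_0^1\Big(f+\frac{f'}{\alpha}\Big)(s+u)\,\frac{\alpha e^{\alpha u}}{e^\alpha-1}\,du .
$$
Consequently there is a probability measure $\omega_\beta$ on $[0,m+1]$ such that, for all $j\ge1$,
$$
\big(\Lambda_\beta(S-1)q\big)_j=\int g_\beta(j+u)\,\omega_\beta(du). \tag{4}
$$

The statistic $G_k(\hat q)$ is a local, robust and bias-corrected estimator at level $k$. Assume $(\mathcal D)$, and let $k\le j_n'$ satisfy $\varepsilon e^{k+m+1}\le1/4$. On the event of Lemma 1, (3) and (4) bound the error of $G_k(\hat q)$ by $C\{g_\beta(k)-\gamma(x)+\varepsilon e^k+\nu_k\}$. The bound available to an oracle who knows the best level is therefore of order
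$$
R_n(F,\varepsilon):=\min_{k\ge2}\big\{g_\beta(k)-\gamma(x)+\varepsilon e^k+\nu_k\big\}.
$$

We now define the data driven estimator. Minimize
$$
G_k(v)-G_{j_n'}(v)+\varepsilon'e^k+\nu_k \tag{5}
$$
over $\varepsilon'\in\{e^{-2},e^{-3},\dots,e^{-\lceil L\rceil}\}$, $2\le k\le j_n'$, and $v\in\mathcal V(\varepsilon')$ with $G_2(v)\ge\dots\ge G_{j_n'}(v)$. This amounts to $O(L^2)$ linear programs in $O(L)$ variables. Let $\hat\gamma_n(x)$ be the value of $G_k(v)$ at a minimizer, projected onto $[0,B]$. If no program is feasible, set $\hat\gamma_n(x)=0$.

The minimizer need not recover $\varepsilon$ or the best level. The next lemma shows that any two good fits nevertheless have nearly the same tail index.

**Lemma 2** *Let $n$ be large and $0<r\le L^{-1/2}/12$. For $i=0,1$, suppose that $v^i\in\mathcal V(\varepsilon_i)$, $k_i\ge2$ and $\gamma_i\in\mathbb R$ satisfy, with $k:=\min(k_0,k_1)$,*

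*(a) $\varepsilon_ie^{k_i}+\nu_{k_i}\le r$;*

*(b) $|G_j(v^i)-\gamma_i|\le r$ for $k_i\le j\le j_n'$;*

*(c) $G_j(v^i)\le G_k(v^i)+r$ for $k\le j\le j_n'$.*

*Then $|\gamma_0-\gamma_1|\le CrL/\ln L$.*

The factor arises as follows. A difference $r$ between two slopes can accumulate over about $L$ levels into a gap $rL$. A difference $a$ of the opposite sign closes this gap within $rL/a$ levels. We can afford to look only about $\ln L$ levels ahead, because the band (3) widens exponentially.

**Theorem 1** *There are $C$ and $n_0$ such that, for all $n\ge n_0$, all $F$ satisfying $(\mathcal S)$ and $(\mathcal D)$, all $\varepsilon\in[0,1/10]$ and all $Q$,*
$$
\mathbb E|\hat\gamma_n(x)-\gamma(x)|\le C\,\frac{\ln n}{\ln\ln n}\,R_n(F,\varepsilon).
$$

The theorem requires no rate of decay for the bias, and no regular variation of it. If $g_\beta(s)-\gamma(x)=O(e^{-\kappa s})$, balancing the terms gives
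$$
R_n(F,\varepsilon)=O\Big(\varepsilon^{\kappa/(1+\kappa)}+\big(L^{2(p+2)}/n\big)^{\kappa/(1+(p+2)\kappa)}\Big).
$$
By (2), this applies to the Burr model with Lipschitz $\gamma(\cdot)$, even $m$ and $B$ large enough, with $\kappa=(m+1)\beta$. The widths $\nu_j$ were chosen to keep the proofs simple and are not calibrated for moderate sample sizes.

## 3 Lower bounds and the price of adaptation

Fix $A>0$. Let $\mathcal F^\downarrow(\beta,\kappa)$ be the class of $F$ satisfying $(\mathcal S)$, $(\mathcal D)$ and
$$
|g_\beta(s)-\gamma(x)|\le Ae^{-\kappa s},\qquad s\ge1 .
$$
Define $\mathcal F^\uparrow(\beta,\kappa)$ in the same way, but with $g_\beta$ nondecreasing. If $m\ge1$ and $\kappa>\beta$, members of these classes satisfy $q'(s)=\gamma(x)+\{D+o(1)\}e^{-\beta s}$ for some $D\in\mathbb R$. When $D\ne0$, the second order condition $(\mathcal R)$ of Dierckx *et al.* (2014) then holds with $\rho(x)=-\beta$.

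Write $\xi(\kappa):=\kappa/(1+\kappa)$. We take $\varepsilon=n^{-\mu}$ and let $(\kappa,\mu)$ range over $\Theta:=[\kappa_-,\kappa_+]\times[\mu_-,\mu_+]$.

**Assumption $(\mathcal T)$.** *We have $\mu_->0$, $\kappa_->0$, and $\kappa_->\beta$ if $m\ge1$. Moreover*
$$
\mu_+<\frac{1+\kappa_+}{1+(p+2)\kappa_+}.
$$

The last inequality says that contamination dominates the sampling error. Indeed, $\nu_k/(n^{-\mu}e^k)=L^2n^{\mu-1/(p+2)}e^{-k(p+1)/(p+2)}$, so for large $n$
$$
\nu_k\le n^{-\mu}e^k\qquad\text{whenever }\mu\in[\mu_-,\mu_+]\text{ and }k\ge\frac{\mu L}{1+\kappa_+}. \tag{6}
$$

We model external information on $\rho$ by the statement that the true value $\beta'$ satisfies $|\beta'-\beta|\le n^{-\lambda}$, where $\lambda\in(0,\infty]$. The case $\lambda=\infty$ means that $\rho$ is known. For $\bullet\in\{\downarrow,\uparrow\}$, the price of adaptation is
$$
\Pi_n^\bullet(\lambda):=\inf_T\ \sup_{(\kappa,\mu)\in\Theta}\ \sup_{|\beta'-\beta|\le n^{-\lambda}}\ \sup_{F\in\mathcal F^\bullet(\beta',\kappa),\,Q}\ n^{\mu\xi(\kappa)}\,\mathbb E|T-\gamma(x)| .
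$$
The expectation is under (1) with $\varepsilon=n^{-\mu}$. The infimum is over all estimators, including those that estimate $\rho$ from the sample.

The lower bounds rest on two constructions, in which the distributions do not depend on the covariate. Both start from the distribution $F_*$ with log-quantile function
$$
q_*(s):=s-d(1-e^{-\beta s}),\qquad s\ge0,
$$
where $d:=1/\{4(1+\beta)^2\}$ if $m\ge1$ and $d:=0$ if $m=0$. It has $g_\beta\equiv1$, so it belongs to both classes for every $\kappa$.

**Lemma 3** *There is a constant $C_0$ with the following property. Let $0\le\sigma_0\le\sigma_1$, $\ell\ge0$, $a_0>0$ and $a_1\ge0$ satisfy*
$$
a_1(1+\ell)\le a_0(\sigma_1-\sigma_0-m/\beta)_+,\qquad (a_0+a_1)(1+\sigma_1+\ell)\le1/32. \tag{7}
$$
*Put $\tau:=a_0e^{-\sigma_0}$, and let $6\tau\le\varepsilon_0\le1/10$ and*
$$
C_0\big\{a_0\tau(\sigma_1+\ell)+(a_0+a_1)e^{-\sigma_1-\ell/2}\big\}\le\varepsilon_1\le\varepsilon_0/2. \tag{8}
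$$
*Then there are distributions $F_i$ with tail indices $1-a_i$, and distributions $Q_i$, such that*
$$
(1-\varepsilon_0)F_0+\varepsilon_0Q_0=(1-\varepsilon_1)F_1+\varepsilon_1Q_1 .
$$
*Moreover $F_i\in\mathcal F^\downarrow(\beta,\kappa)$ whenever $a_i\le Ae^{-\kappa\sigma_i}$, and $F_1=F_*$ if $a_1=0$.*

**Lemma 4** *There are constants $c_1,C_1>0$ such that, for $\kappa>0$, $\sigma\ge0$ and $0<a\le c_1e^{-\kappa\sigma}$, the following distributions exist.*

*(i) A distribution $F\in\mathcal F^\uparrow(\beta,\kappa)$ with tail index $1+a$.*

*(ii) If $m\ge1$ and $\kappa\ge\beta$, a distribution $F\in\mathcal F^\downarrow(\beta',\kappa)$ with tail index $1+a+a/\beta$, where $0<\beta-\beta'\le C_1ae^{\beta\sigma}$.*

*In both cases, for every $\varepsilon\in[2ae^{-\sigma},1]$ there is a $Q$ with $F=(1-\varepsilon)F_*+\varepsilon Q$.*

We first justify the normalization in $\Pi_n^\bullet$.

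**Proposition 1** *Assume $(\mathcal T)$. If $\kappa_-=\kappa_+$ or $\mu_-=\mu_+$, then $\Pi_n^\downarrow(\lambda)\asymp\Pi_n^\uparrow(\lambda)\asymp1$ for every $\lambda\in(0,\infty]$.*

So $\varepsilon^{\kappa/(1+\kappa)}$ is the minimax rate, and it remains attainable if one of $\kappa$ and $\varepsilon$ is unknown. In that case the value of $\lambda$ is irrelevant. We now let both be unknown.

**Theorem 2** *Assume $(\mathcal T)$, with $\kappa_-<\kappa_+$ and $\mu_-<\mu_+$. Then, for every $m\ge0$,*
$$
\Pi_n^\downarrow(\infty)\asymp\frac{\ln n}{\ln\ln n}.
$$
*In particular, no estimator satisfies Theorem 1 with a factor of smaller order.*

To describe the effect of an error in $\rho$, put
$$
\chi:=\mu_+\xi(\kappa_+),\qquad w_-:=\max\Big\{\frac{\mu_-}{\mu_+},\frac{\xi(\kappa_-)}{\xi(\kappa_+)}\Big\},\qquad \lambda^*:=\mu_+\frac{\kappa_+-\beta}{1+\kappa_+},
$$
$$
\pi_0:=\max_{w_-\le w\le1}\chi w(1-w),\qquad \pi(\lambda):=\max_{w_-\le w\le1}\min\Big\{\chi w(1-w),\ \frac{w\lambda^*-\lambda}{1+\beta}\Big\}.
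$$

**Theorem 3** *Under the assumptions of Theorem 2, let $m\ge1$.*

*(i) If $\lambda\ge\lambda^*$, then $\Pi_n^\downarrow(\lambda)\asymp\ln n/\ln\ln n$.*

*(ii) If $0<\lambda<\lambda^*$, then $\pi(\lambda)>0$ and, for large $n$,*
$$
c\,n^{\pi(\lambda)}\le\Pi_n^\downarrow(\lambda)\le C\,n^{\pi(\lambda)}\frac{\ln n}{\ln\ln n}.
$$

Thus a value of $\rho$ that is supplied free of outliers, and that converges at a polynomial rate, can still be polynomially worse than the exact value. Finally, the direction of the monotonicity in $(\mathcal D)$ cannot be reversed.

**Proposition 2** *Under the assumptions of Theorem 2, $\pi_0>0$ and $\Pi_n^\uparrow(\lambda)\asymp n^{\pi_0}$ for every $m\ge0$ and $\lambda\in(0,\infty]$.*

These lower bounds are minimax statements, and the least favorable distributions vary with $n$. They do not contradict the limit theorems of Dierckx *et al.* (2014) for a fixed clean distribution. They do limit the uniform guarantees available to any data driven version of their estimator.

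## Appendix

### Proof of Lemma 1

Fix $2\le j\le j_n$, so that $h_j\le L^{-2}$. We have $\mathbb EN_j\ge cnh_j^p=ce^jh_j^{-2}$. By Chernoff's inequality, $N_je^{-j}\ge ch_j^{-2}$ outside an event of probability at most $e^{-cL^4}$. Condition on such a value of $N_j$ and put $k:=\lceil N_je^{-j}\rceil$.

The responses in the window are independent with common distribution function $H(y):=\mathbb P(Y\le y\mid\|X-x\|\le h_j)$. Their $k$-th largest can be written as $H^\leftarrow(1-U_{(k)})$, where $U_{(k)}$ is the $k$-th smallest of $N_j$ uniform variables. The binomial Chernoff bounds give
$$
\mathbb P\big(|N_jU_{(k)}/k-1|>\delta\big)\le2e^{-k\delta^2/4},\qquad0<\delta\le1 .
$$
Take $\delta=Lh_j$. Outside an event of probability at most $2e^{-cL^2}$, the number $s:=-\ln U_{(k)}$ satisfies $|s-j|\le3Lh_j\le3/L$.

Put $s_-:=s-2\varepsilon\ge1$. If $\ln y<q(s_-)-Bs_-h_j$, then $(\mathcal S)$ gives $1-F(y;z)>e^{-s_-}$ throughout the window. Hence $1-H(y)>(1-\varepsilon)e^{2\varepsilon}e^{-s}\ge e^{-s}$. It follows that
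$$
\ln H^\leftarrow(1-e^{-s})\ge q(s_-)-Bs_-h_j\ge q(j)-2B\varepsilon-CLh_j .
$$

Now suppose $\varepsilon e^j\le1/4$ and put $s_+:=s+4\varepsilon e^j$. For $\ln y=q(s_+)+Bs_+h_j$ we have $1-H(y)\le e^{-s_+}+\varepsilon\le e^{-s}$. The last step uses $e^{-s}\ge e^{-j}/2$ and $1-e^{-u}\ge u/2$ on $[0,1]$. Therefore
$$
\ln H^\leftarrow(1-e^{-s})\le q(j)+4B\varepsilon e^j+CLh_j .
$$
For large $n$, $CLh_j+1/n\le\nu_j$. A union bound over the fewer than $L$ levels completes the proof.

### Proof of Lemma 2

By symmetry assume $k_0\le k_1$. Put $\ell:=\lceil\frac12\ln L\rceil$, which is at least $m+1$ for large $n$, and $j_*:=k_1+\ell$. Since $re^\ell\le1/4$, condition (a) gives
$$
j_*\le j_n,\qquad \varepsilon_1e^{j_*}\le1/4,\qquad \varepsilon_0e^{k_0+m+1}\le1/4 .
$$
Let $y:=v^1-v^0$. From (3) and (a),
$$
|y_j|\le Cr\qquad\text{for }k_0\le j\le k_0+m+1. \tag{9}
$$
At level $j_*$ we use the lower inequality of (3) for $v^1$ and the upper one for $v^0$:
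$$
y_{j_*}\ge-4B\varepsilon_1e^{j_*}-2B\varepsilon_0-2\nu_{j_*}\ge-Cr\sqrt L. \tag{10}
$$
The asymmetry of (3) is essential here, since $\varepsilon_0e^{j_*}$ may be large.

By (9), $|G_{k_0}(y)|\le Cr$. Conditions (b) and (c) then give $G_j(v^1)\le\gamma_0+Cr$ for $j\ge k_0$. Taking $j=k_1$ yields $\gamma_1\le\gamma_0+Cr$. It remains to treat the case $a:=\gamma_0-\gamma_1>0$. By the same bound and (b),
$$
G_j(y)\le Cr-a\mathbf 1\{j\ge k_1\},\qquad k_0\le j\le j_n'. \tag{11}
$$

We recover $y$ from $G(y)$. Let $Z_1,\dots,Z_m$ be independent, with $\mathbb P(Z_i=u)=(1-e^{-i\beta})e^{-i\beta u}$ for $u=0,1,\dots$. Put $Z:=m+1+\sum_iZ_i$. Inverting the first order factors of $\Lambda_\beta(S-1)$ one at a time gives
$$
y_j=y_j^\circ+\sum_{i=k_0}^{j-m-1}\mathbb P(Z\le j-i)\,G_i(y),\qquad j\ge k_0 .
$$
Here $y^\circ$ solves $\Lambda_\beta(S-1)y^\circ=0$ and agrees with $y$ at $k_0,\dots,k_0+m$. It is a linear combination of the sequences $e^{-i\beta(j-k_0)}$, $0\le i\le m$. The coefficients solve a fixed Vandermonde system, so (9) gives $|y_j^\circ|\le Cr$.

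Since $\sum_{l=1}^\ell\mathbb P(Z\le l)\ge\ell-\mathbb EZ$ and $j_*<L$, inequality (11) implies
$$
y_{j_*}\le CrL-a(\ell-\mathbb EZ).
$$
Comparison with (10) gives $a\le CrL/\ln L$.

### Proof of Theorem 1

Write $R:=R_n(F,\varepsilon)$. If $3R>L^{-1/2}/12$, the claim holds because the error is at most $B$. Otherwise, let $k$ attain the minimum in $R$. Then $\nu_{k+m+1}\le e^{m+1}R\le1$, so $k\le j_n'$.

Let $\varepsilon'$ be the smallest grid value not below $\varepsilon$. Then $\varepsilon'\le e\varepsilon+1/n$, and $e^k/n=h_k^{p+2}\le\nu_k$. By (4) and $(\mathcal D)$, the sequence $G_j(q)$ is nonincreasing and lies in $[\gamma(x),g_\beta(j)]$. On the event of Lemma 1, the triple $(\varepsilon',k,q)$ is therefore feasible, and its criterion (5) is at most $3R$.

The selected triple also has criterion at most $3R$. Apply Lemma 2 with $r=3R$ to these two triples, taking $\gamma_0=\gamma(x)$ and $\gamma_1$ equal to the estimate before projection. Projection does not increase the error. The exceptional event contributes at most $B/n\le BR$ to the risk.

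### Proof of Lemma 3

We start with two tools that are also used for Lemma 4.

*A kernel.* Put $K_\beta(v):=\int_0^{v}(1-e^{-\beta u})^m\,du$ for $v\ge0$, and $K_\beta(v):=0$ for $v<0$. This function is convex, with
$$
0\le K_\beta'\le1,\qquad (v-m/\beta)_+\le K_\beta(v)\le v_+ .
$$
On $(0,\infty)$ it is annihilated by $P_\beta(\partial)\partial^2$. Its first nonzero right derivative at $0$ has order $m+1$ and equals $m!\beta^m$. Hence $P_\beta(\partial)K_\beta''$ is the Dirac mass at $0$. The convex function $\psi(v):=\int_0^\infty K_\beta(v+u)e^{-u}\,du$ therefore satisfies
$$
P_\beta(\partial)\psi'=\min(e^v,1),\quad \psi-\psi'=K_\beta,\quad K_\beta\le\psi\le\min(e^v,1+v_+),\quad 0\le\psi',\psi''\le1, \tag{12}
$$
where the bound on $\psi''$ holds almost everywhere.

*A likelihood ratio bound.* Let $q_0,q_1\in C^1[0,\infty)$ be log-quantile functions with $q_i(0)=0$, $q_i'\ge1/2$ and $q_0'$ Lipschitz. The corresponding densities of $\ln Y$ satisfy $f_i(q_i(s))=e^{-s}/q_i'(s)$. Put $E:=q_1-q_0$ and define $t=t(s)$ by $q_0(t)=q_1(s)$. Then $t-s$ has the sign of $E(s)$, and $|t-s|\le2|E(s)|$. Moreover
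$$
J(s):=\ln\frac{f_1}{f_0}(q_1(s))=t-s+\ln q_0'(t)-\ln q_1'(s). \tag{13}
$$
The inequality $\ln u\ge1-1/u$ and an integration by parts give
$$
q_0'(t)J(s)\ge(1+t-s)q_0'(t)-q_1'(s)=E(s)-E'(s)+\int_s^t(1+u-s)q_0''(u)\,du. \tag{14}
$$

*The construction.* Let $F_i$ have log-quantile function
$$
q_i(s):=q_*(s)-a_i\{\psi(s-\sigma_i)-\psi(-\sigma_i)\}.
$$
Since $3/4\le q_*'\le1$ and $0\le q_*''\le1/4$, we have $1/2\le q_i'\le1$ and $-a_0\le q_0''\le1/4$. The corrected slope of $F_i$ is $1-a_i\min(e^{s-\sigma_i},1)$. It is nonincreasing and exceeds its limit $1-a_i$ by at most $a_i\mathbf 1\{s<\sigma_i\}$. This proves the assertions on tail indices and classes.

Put $s_*:=\sigma_1+\ell$ and $\Delta(s):=a_0\psi(s-\sigma_0)-a_1\psi(s-\sigma_1)$, so that $E=\Delta-\Delta(0)$. By (7) and (12), $\Delta(s_*)\ge0$ and
$$
\Delta(s)-\Delta'(s)=a_0K_\beta(s-\sigma_0)-a_1K_\beta(s-\sigma_1)\ge0,\qquad0\le s\le s_* .
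$$
Thus $e^{-s}\Delta(s)$ is nonincreasing on $[0,s_*]$. On this interval we obtain
$$
0\le\Delta(s)\le\min(\tau e^s,1/32),\qquad -\tau\le E\le\Delta,\qquad E-E'\ge-\tau .
$$
The integral in (14) is at least $-4a_0\Delta(s)$ if $t\ge s$, and at least $-\tau/2$ if $t<s$. Hence $J(s)\ge-3\tau-8a_0\Delta(s)$, and
$$
\int_0^{s_*}e^{-s}\big(e^{-3\tau-J(s)}-1\big)_+ds\le16a_0\int_0^{s_*}e^{-s}\Delta(s)\,ds\le16a_0\tau s_* .
$$

For $s\ge s_*$ we use (13) directly. The function $u+\ln q_0'(u)$ is increasing and $2$-Lipschitz, so
$$
-J(s)\le4\{-E(s)\}_++2\{E'(s)\}_+\le6(a_0+a_1)(1+s-\sigma_1).
$$
Since $6(a_0+a_1)\le1/4$ and $e^u-1\le ue^u$,
$$
\int_{s_*}^\infty e^{-s}\big(e^{-J(s)}-1\big)_+ds\le C(a_0+a_1)e^{-\sigma_1-\ell/2}.
$$
Adding the two integrals and using (8) with $C_0$ large, we get $\int(e^{-3\tau}f_0-f_1)_+\le\varepsilon_1$.

Finally, $(1-\varepsilon_0)/(1-\varepsilon_1)\le1-\varepsilon_0/2\le e^{-3\tau}$. Hence $\max\{(1-\varepsilon_0)f_0,(1-\varepsilon_1)f_1\}$ has integral at most one. Any probability density above this function is both an $\varepsilon_0$-contamination of $f_0$ and an $\varepsilon_1$-contamination of $f_1$.

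### Proof of Lemma 4

In case (i), put $\beta':=\beta$ and $M(u):=ae^{u-\sigma}\mathbf 1\{u<\sigma\}$. In case (ii), put $M(u):=a\min\{e^{u-\sigma},e^{-\beta(u-\sigma)}\}$ and choose $\beta'$ such that
$$
-d\beta^2P_{\beta'}(-\beta)=ae^{\beta\sigma}. \tag{15}
$$
The left side is smooth in $\beta'$, vanishes at $\beta'=\beta$, and has derivative $-d\beta/m$ there. The right side is at most $c_1$. For small $c_1$ there is thus a solution with $0<\beta-\beta'\le C_1ae^{\beta\sigma}$.

In both cases let $W:=K_{\beta'}*M$, and let $F$ have log-quantile function $q_1:=q_*+W-W(0)$. We have $0\le W'\le\int M\le1$ for small $c_1$, so $3/4\le q_1'\le2$. The function $e^{-u}M(u)$ is nonincreasing and at most $ae^{-\sigma}$. The same then holds for
$$
e^{-s}W(s)=\int_0^\infty K_{\beta'}(v)e^{-v}\,e^{-(s-v)}M(s-v)\,dv .
$$
Therefore $W'\le W$ and $W(0)\le ae^{-\sigma}$.

Apply (14) with $q_0=q_*$. Here $E\ge0$ and $q_*$ is convex, so the integral is nonnegative. Also $E-E'\ge-W(0)$. Hence $J\ge-2ae^{-\sigma}$, and the density of $F$ is at least $1-2ae^{-\sigma}$ times that of $F_*$. This gives the mixture representation.

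It remains to check the classes, using $P_{\beta'}(\partial)W'(s)=\int_{-\infty}^sM$. In case (i), the corrected slope is $1+a\min(e^{s-\sigma},1)$, and $c_1\le A$ suffices. In case (ii), (15) gives
$$
g_{\beta'}(s)=1+\frac a\beta e^{-\beta(s-\sigma)}+\int_{-\infty}^sM(u)\,du .
$$
This function is nonincreasing and equals $1+a+a/\beta$ for $s\ge\sigma$. For $s<\sigma$ it exceeds that value by at most $(a/\beta)e^{\kappa(\sigma-s)}\le(c_1/\beta)e^{-\kappa s}$. So $c_1\le A\beta$ suffices.

### Proof of Proposition 1

We first prove an upper bound for every rectangle $\Theta$ satisfying $(\mathcal T)$. Call a quadruple $(F,\beta',\kappa,\mu)$ from the definition of $\Pi_n^\bullet(\lambda)$ compatible if $(q(j))_j\in\mathcal V(n^{-\mu})$. Choose a compatible quadruple whose exponent $\mu\xi(\kappa)$ is within $1/L$ of the supremum, and let $T$ be its tail index. Set $T=0$ if there is none.

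On the event of Lemma 1 the true quadruple is compatible. Give it index $0$, and give the chosen one index $1$. Put
$$
\mu:=\min(\mu_0,\mu_1),\quad\kappa:=\min(\kappa_0,\kappa_1),\quad u_1:=\frac\mu{\mu_+},\quad u_2:=\frac{\xi(\kappa)}{\xi(\kappa_+)},\quad w:=\max(u_1,u_2).
$$
Then $w\in[w_-,1]$, and the selection rule gives
$$
\mu_0\xi(\kappa_0)\le\min_i\mu_i\xi(\kappa_i)+1/L\le\chi\min(u_1,u_2)+1/L. \tag{16}
$$

Let $k:=\lceil\mu L/(1+\kappa)\rceil$. Both quantile vectors lie in $\mathcal V(n^{-\mu})$. By (3) and (6), they differ by $O(n^{-\mu\xi(\kappa)})$ at the levels $k,\dots,k+2m+1$. On the other hand, (4) gives
$$
\big(\Lambda_{\beta_0}\Lambda_{\beta_1}(S-1)q_i\big)_k=\gamma_i+O(e^{-\kappa k}),\qquad i=0,1 .
$$
Hence $|\gamma_0-\gamma_1|\le Cn^{-\mu\xi(\kappa)}=Cn^{-\chi u_1u_2}$. With (16) this yields
$$
n^{\mu_0\xi(\kappa_0)}|T-\gamma_0|\le Cn^{\chi w(1-w)}. \tag{17}
$$
The exceptional event contributes at most $Bn^{\chi-1}=o(1)$ to the normalized risk. Thus
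$$
\Pi_n^\bullet(\lambda)\le Cn^{\pi_0}. \tag{18}
$$
Under the assumptions of the proposition, $w_-=1$ and $\pi_0=0$.

For the lower bounds, note that if two models give the same law of the sample, then every estimator has risk at least $|\gamma_0-\gamma_1|/2$ in one of them. Fix $(\kappa,\mu)\in\Theta$ and put $\varepsilon:=n^{-\mu}$, $\sigma:=\mu L/(1+\kappa)$ and $a:=ce^{-\kappa\sigma}=cn^{-\mu\xi(\kappa)}$, with $c$ small. Then $ae^{-\sigma}=c\varepsilon$.

For the class $\uparrow$, apply Lemma 4(i). For the class $\downarrow$, apply Lemma 3 with $a_0=a$, $a_1=0$, $\sigma_0=\sigma_1=\sigma$, $\ell=0$, $\varepsilon_0=\varepsilon$ and $\varepsilon_1=\varepsilon/2$. An $\varepsilon/2$-contamination is also an $\varepsilon$-contamination, so in both cases the minimax risk is at least $a/2$.

### Proof of Theorem 2

For $F\in\mathcal F^\downarrow(\beta,\kappa)$, the choice $k=\lceil\mu L/(1+\kappa)\rceil$ and (6) give $R_n(F,n^{-\mu})\le Cn^{-\mu\xi(\kappa)}$, uniformly on $\Theta$. The upper bound follows from Theorem 1. The same inequality reduces the last assertion of the theorem to the lower bound.

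Take an interior point $(\kappa_0,\mu_0)$ of $\Theta$, and a nearby point $(\kappa_1,\mu_1)\in\Theta$ with
$$
\kappa_1<\kappa_0,\qquad\mu_1\xi(\kappa_1)=\mu_0\xi(\kappa_0),\qquad0<\mu_1-\mu_0<\mu_0\xi(\kappa_0).
$$
The two points have the same rate $r:=n^{-\mu_0\xi(\kappa_0)}$, and $\varepsilon_i:=n^{-\mu_i}=r^{1+1/\kappa_i}$. Set
$$
a_0:=\min(A,1/6)\,r,\qquad\sigma_0:=\frac{\ln(1/r)}{\kappa_0},
$$
$$
a_1:=c\,\frac{rL}{\ln L},\qquad\sigma_1:=\frac{\ln(A/a_1)}{\kappa_1},\qquad\ell:=\Big(4+\frac2{\kappa_1}\Big)\ln L .
$$
Then $a_i\le Ae^{-\kappa_i\sigma_i}$ and $6\tau\le\varepsilon_0$.

The difference $\sigma_1-\sigma_0$ is asymptotic to $(1/\kappa_1-1/\kappa_0)\ln(1/r)$, which is a positive multiple of $L$ not depending on $c$. So (7) holds for small $c$ and large $n$. For (8), we have $\varepsilon_1=o(\varepsilon_0)$ and
$$
a_0\tau(\sigma_1+\ell)\le Cr\varepsilon_0L=o(\varepsilon_1),\qquad(a_0+a_1)e^{-\sigma_1-\ell/2}\le Ca_1^{1+1/\kappa_1}L^{-2-1/\kappa_1}=o(\varepsilon_1).
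$$
By Lemma 3, the models indexed by $(\kappa_0,\mu_0)$ and $(\kappa_1,\mu_1)$ contain the same law of the sample, with tail indices differing by $a_1-a_0$. Hence
$$
\Pi_n^\downarrow(\infty)\ge\frac{a_1-a_0}{2r}\ge\frac{c}{4}\,\frac{L}{\ln L}.
$$

### Proof of Theorem 3

The case $\lambda=\infty$ is Theorem 2, so let $\lambda$ be finite. If $\lambda\ge\lambda^*$, then $\pi(\lambda)\le0$. If $\lambda<\lambda^*$, taking $w<1$ close to $1$ shows that $\pi(\lambda)>0$.

*Upper bounds.* Let $F\in\mathcal F^\downarrow(\beta',\kappa)$ with $|\beta'-\beta|\le n^{-\lambda}$ and $\kappa\ge\kappa_-$. Put $y_j:=q(j+1)-q(j)-\gamma(x)$. Then $|y_j|\le B$, and $(\Lambda_{\beta'}y)_j=O(e^{-\kappa_-j})$ by (4).

Solve the first order recursions in $\Lambda_{\beta'}$ in the order $i=1,\dots,m$. The first has solution $O(e^{-\beta'j})$, because $\kappa_--\beta'$ is bounded away from zero. The others preserve this order, because $i\beta'>\beta'$. Thus $|y_j|\le Ce^{-\beta'j}\le Ce^{-\beta j}$ for $j\le L$.

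The operators $\Lambda_\beta$ and $\Lambda_{\beta'}$ preserve constants, and their coefficients differ by $O(n^{-\lambda})$. With $G_j$ still computed at $\beta$, we conclude that
$$
G_j(q)=\int g_{\beta'}(j+u)\,\omega_{\beta'}(du)+O(n^{-\lambda}e^{-\beta j}),\qquad2\le j\le j_n'. \tag{19}
$$

Use the estimator $T$ and the notation from the proof of Proposition 1, and work on the event of Lemma 1. Put
$$
k_i:=\Big\lceil L\max\Big\{\frac{\mu_i}{1+\kappa_i},\frac{\mu_i-\lambda}{1+\beta}\Big\}\Big\rceil,\qquad r:=C\max\big\{n^{-\mu_0\xi(\kappa_0)},\,n^{-(\lambda+\mu\beta)/(1+\beta)}\big\}.
$$
By (6) and the selection rule, each of $n^{-\mu_i}e^{k_i}$, $\nu_{k_i}$, $e^{-\kappa_ik_i}$ and $n^{-\lambda}e^{-\beta k_i}$ is at most a constant times the maximum in $r$. The integral in (19) is nonincreasing in $j$. Hence (a), (b) and (c) of Lemma 2 hold when the constant in $r$ is large enough. Also $r\le L^{-1/2}/12$ for large $n$.

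By (16),
$$
\mu_0\xi(\kappa_0)-\frac{\lambda+\mu\beta}{1+\beta}\le\frac{u_1\lambda^*-\lambda}{1+\beta}+\frac1L\le\frac{w\lambda^*-\lambda}{1+\beta}+\frac1L .
$$
Lemma 2 therefore gives
$$
n^{\mu_0\xi(\kappa_0)}|T-\gamma_0|\le C\frac L{\ln L}\max\big\{1,\,n^{(w\lambda^*-\lambda)/(1+\beta)}\big\}.
$$
The smaller of this bound and (17) is at most $Cn^{\max(\pi(\lambda),0)}L/\ln L$. The exceptional event is negligible as before, and both upper bounds follow.

*Lower bounds.* For (i), use $\Pi_n^\downarrow(\lambda)\ge\Pi_n^\downarrow(\infty)$ and Theorem 2.

For (ii), let $w$ attain the maximum in $\pi(\lambda)$. Define $(\kappa,\mu)\in\Theta$ by $\mu=w\mu_+$ and $\xi(\kappa)=w\xi(\kappa_+)$. Since $\pi(\lambda)>0$, we have $\lambda<w\lambda^*<\mu$. Put
$$
\sigma:=L\min\Big\{\frac\mu{1+\kappa},\frac{\mu-\lambda}{1+\beta}\Big\},\qquad a:=cn^{-\mu}e^\sigma .
$$
Then $a\le ce^{-\kappa\sigma}$ and $ae^{\beta\sigma}\le cn^{-\lambda}$. For small $c$, Lemma 4(ii) gives an $F\in\mathcal F^\downarrow(\beta',\kappa)$, with $|\beta'-\beta|\le n^{-\lambda}$, that is an $n^{-\mu}$-contamination of $F_*$.

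A sample from $F$ thus has two explanations. It comes from $F_*$ in the model indexed by $(\kappa_+,\mu)$. It also comes from $F$, with $Q=F$, in the model indexed by $(\kappa,\mu_+)$. Both models carry the normalization $n^{\chi w}$, and the tail indices differ by at least $a$. Hence
$$
\Pi_n^\downarrow(\lambda)\ge\tfrac12an^{\chi w}=\tfrac c2\,n^{\pi(\lambda)} .
$$

### Proof of Proposition 2

Since $w_-<1$, we have $\pi_0>0$. The upper bound is (18). For the lower bound, let $w$ attain the maximum in $\pi_0$ and define $(\kappa,\mu)$ as in the preceding proof. Apply Lemma 4(i) with $\sigma=\mu L/(1+\kappa)$ and $a=cn^{-\mu}e^\sigma=cn^{-\chi w^2}$. The same two explanations give $\Pi_n^\uparrow(\lambda)\ge\frac12an^{\chi w}=\frac c2n^{\pi_0}$.
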